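# Exactly Which Bayesian Models of Cognition Are Identifiable

Claude

*Autonomous unpublished manuscript*

## Contents

1. Setting and Main Result
2. Analytically Solvable Models
3. Identifiability Theorems
   - 3.1 Background on the Decoder
   - 3.2 Confoundedness at All Orders
   - 3.3 Exact Recovery of Encoding, Decoder and Noise
   - 3.4 Proof of Theorem 1
   - 3.5 Auxiliary Calculations

## 1 Setting and Main Result

Different Bayesian observers can produce the same behavior (Acerbi, Ma and Vijayakumar [1]). Hahn, Wang and Wei [3] proved that two levels of sensory noise nevertheless identify encoding, prior and loss function outside a null set $\Omega$ of models. Here we determine the exceptional set exactly. On an interval it is empty, and on the circle it consists of two explicit families.

### 1.1 Observer Model

The stimulus and sensory spaces are both $\mathcal X=[0,1]$, or both $\mathcal X=\mathbb T=\mathbb R/2\pi\mathbb Z$. Fix an integer $r\ge5$. A *model* $M=\langle F,q,p\rangle$ consists of:

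1. an encoding $F$, an increasing diffeomorphism of $\mathcal X$ with $F(0)=0$ and $F'\in C^r$;
2. a strictly positive prior density $q\in C^r$;
3. a loss exponent $p\in\{0,1,2,3,\dots\}$.

The regularity class of [3] is $r=5$. Put $\Gamma(z)=z^2/2$ on the interval and $\Gamma(z)=1-\cos z$ on the circle.

At noise level $\sigma$, with $t=\sigma^2$, a stimulus $\theta$ produces a measurement $m\in\mathcal X$ with density proportional to $e^{-\Gamma(m-F(\theta))/t}$. The *decoder* $g(m)$ is the point $y$ minimizing the posterior expectation of $\operatorname{dist}(\theta,y)^p$, with arc length on the circle. For $p=0$ it is the posterior mode.

With probability $\gamma$ the response is a uniform guess. Otherwise it is $g(m)$ plus motor noise, which is $\mathcal N(0,\tau^2)$ for the interval and von Mises with concentration $\tau^{-2}$ for the circle. We allow any $\tau>0$ and $0\le\gamma<1$, and also $\tau=\gamma=0$. The analyst knows none of $\sigma,\tau,\gamma$.

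Write $h=F^{-1}$, and set
$$n=\begin{cases}p+1&p\ge1\\0&p=0\end{cases}\qquad W=\log(q\circ h)+\frac n2\log h'.$$
The *partner* of $M$ at an exponent $\tilde p\neq p$ is the model with the same encoding and prior $\tilde q\propto q\,(F')^{(\tilde n-n)/2}$. Partners share $W$ up to an additive constant.

This transformation comes from the bias formula of Hahn and Wei [4], and it is the leading-order confound identified in [3]. Okudo and Yano [6] study the analogous matching of posterior mean and mode in parametric statistics.

### 1.2 Exceptional Set and Main Theorem

Call an encoding on $\mathbb T$ *half-periodic* if $F(\theta+\pi)=F(\theta)+\pi$.

**Definition.** On the circle, $\Omega^*$ is the set of models for which $W(x)=a_0+a_1\cos x+a_2\sin x$ with constants $a_i$, and

- (i) $F$ is the identity, or
- (ii) $p\in\{0,1\}$ and $F$ is half-periodic.

**Theorem 1.** *There is a functional $\Phi$, mapping response distributions given at every stimulus to a model $\langle\hat F,\hat q,\hat p\rangle$, with the following properties.*

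*(a) Let $\mathcal X=\mathbb T$, $M\notin\Omega^*$ and $c_0>1$. There are $\sigma_0,C>0$ such that data at any two levels with $c_0\sigma_1\le\sigma_2\le\sigma_0$ give*
$$\hat F=F,\qquad \hat p=p,\qquad \|\hat q-q\|_{C^1}\le C\sigma_1^{\,r-1}.\tag{1}$$

*(b) Every $M\in\Omega^*$ has a partner with identical response distributions for all $\sigma,\tau,\gamma$.*

*(c) Let $\mathcal X=[0,1]$. For every model there are $\sigma_0,C>0$ such that (1) holds with data at a single level $\sigma_1\le\sigma_0$.*

*The constants do not depend on $\tau$ or $\gamma$, which may differ between levels.*

The comparison with Theorems 3 and 4 of [3], jointly stated there as Theorem S20, is as follows.

| | Hahn, Wang and Wei | Theorem 1 |
|---|---|---|
| Exceptional set | a null set $\Omega$ | empty or $\Omega^*$, sharp by (b) |
| Exponents | a finite subset of $\{0,1,2,4,\dots\}$ | all integers $p\ge0$ |
| Encoding error | $O(\sigma_1^2)$ | zero |
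| Prior error at $r=5$ | $O(\sigma_1^2)$ | $O(\sigma_1^4)$, in $C^1$ |
| Motor noise | absent, or $\tau\asymp\sigma_1$ | any size |
| Levels on an interval | two | one |

For each $p\ge2$, the set $\Omega^*$ has two parameters, whereas $\Omega$ is infinite-dimensional (Section 3.2).

**Note on the Data.** Our functional reads entire response distributions. The construction in [3] uses their tails to remove guesses and then needs only two moments. Both results concern exact distributions, and we make no claim about finitely many trials.

**Note on Endpoints.** Part (c) uses the boundary effect described in [4], and confirms the expectation in [3] that this effect aids identification. Theorem 6 classifies the confounds that remain if the boundary is ignored.

## 2 Analytically Solvable Models

Here we show that the exceptional set and the error rate are sharp.

### 2.1 Models in $\Omega^*$ (Loss Function Unidentifiable)

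**Proposition 2.** *Theorem 1(b) holds. In family (i), all exponents give the same decoder. In family (ii), the partners at $p=0$ and $p=1$ do.*

*Proof.* Write $W(x)+\cos(x-m)/t=a_0+\varrho\cos(x-\zeta)$. Then $\varrho>0$ except for at most one value of $m$, which we may ignore.

In family (i), the posterior $f$ is a von Mises density with mode $\zeta$. Let $y\ne\zeta$, let $\theta\mapsto\theta^*$ be the reflection exchanging $y$ and $\zeta$, and let $I$ be the half circle of points closer to $\zeta$ than to $y$. For $p\geq1$, the risk at $y$ exceeds the risk at $\zeta$ by
$$\int_I\big(\operatorname{dist}(\theta,y)^p-\operatorname{dist}(\theta,\zeta)^p\big)\big(f(\theta)-f(\theta^*)\big)\,d\theta>0 .$$
So $g(m)=\zeta$ for every $p$.

In family (ii) with $p=0$, the posterior of $\theta$ is proportional to $e^{\varrho\cos(F(\theta)-\zeta)}$, and its mode is $h(\zeta)$. With $p=1$, the posterior of $F(\theta)$ is von Mises with mode $\zeta$. By half-periodicity, the risk has derivative
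$$1-2\,\mathbb P\big(F(\theta)\in(F(y),F(y)+\pi)\mid m\big).$$
This has the sign of $\sin(F(y)-\zeta)$, so the minimizer is again $h(\zeta)$. $\square$

### 2.2 Oscillating Priors (Error Rate Attained)

Barnes, Dytso, Liu and Poor [2, Theorem 12] found that a cosine modulation of a Gaussian prior, at a Hermite zero, leaves an $L_p$ estimator unchanged. We adapt their mechanism to two noise levels on the circle.

**Proposition 3.** *Let $\mathcal X=\mathbb T$, $F=\mathrm{id}$, $p=6$ and $q_\pm\propto1\pm k^{-r}\cos k\theta$. For large integers $k$, there are two levels with $k^2\sigma_{1,2}^2\to5\mp\sqrt{10}$ at which $q_+$ and $q_-$ give identical response distributions.*

These priors are bounded in $C^r$, and $\|q_+-q_-\|_{C^1}\asymp\sigma_1^{r-1}$. Hence two levels cannot always recover the prior exactly. Moreover, no rate better than that in (1) holds uniformly over bounded sets of priors, even when $F$ and $p$ are known.

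*Proof.* For both priors, $y=m$ is a stationary point of the risk provided that
$$\int_{-\pi}^{\pi}w^5\sin(kw)\,e^{-\Gamma(w)/t}\,dw=0 .$$
Put $\sigma=\omega/k$. After division by $\sigma^6$, the integral converges to $\sqrt{2\pi}\,\omega(\omega^4-10\omega^2+15)e^{-\omega^2/2}$. The limit changes sign at $\omega^2=5\pm\sqrt{10}$, so the integral has zeros approaching both values. At these zeros, both decoders are the identity by Lemma 4(b) below. $\square$

## 3 Identifiability Theorems

### 3.1 Background on the Decoder

For $p\ge1$ put $\psi(w)=\operatorname{sgn}(w)|w|^{p-1}$. A minimizer $y$ of the risk satisfies
$$\mathbb E[\psi(\theta-y)\mid m]=0,\tag{2}$$
where $\theta-y\in(-\pi,\pi]$ on the circle. We begin with some basic properties. Monotonicity on the interval also appears in [3, Lemma S12].

**Lemma 4.** *Fix $F$ and $p$, and let $\log q$ range over a bounded subset of $C^2$. For small $\sigma$, uniformly in $q$ and $m$:*

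*(a) The decoder is unique and continuous, and $\operatorname{dist}(g(m),h(m))=O(\sigma)$. For each $s\ge1$, we have $\mathbb E[\operatorname{dist}(\theta,g(m))^s\mid m]\asymp\sigma^s$.*

*(b) On the circle, $g$ is an orientation-preserving homeomorphism. If $h(m)$ is a stationary point of the risk, then $g(m)=h(m)$.*

*(c) On the interval, $g$ is nondecreasing, and strictly increasing where its values lie in $(0,1)$.*

*Proof.* The posterior density of $u=(F(\theta)-m)/\sigma$ is at most $Ce^{-cu^2}$. Comparing with the estimate $h(m)$ and using Minkowski's inequality places every minimizer within $O(\sigma)$ of $h(m)$. For $p=0$, compare posterior densities instead. The density bound then gives both moment bounds.

On the circle with $p\ge1$, condition (2) reads $\Psi(y,m)=0$, where
$$\Psi(y,m)=\int_{-\pi}^\pi\psi(w)\,q(y+w)\,e^{-\Gamma(F(y+w)-m)/t}\,dw .$$
Let $m=F(y)+\sigma b$ with $b$ bounded, and substitute $w=\sigma u/F'(y)$. Dominated convergence gives, uniformly,
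$$\sigma^{1-p}\partial_m\Psi\to \frac{q(y)I(b)}{F'(y)^{p}},\qquad \sigma^{1-p}\partial_y\Psi\to-\frac{q(y)I(b)}{F'(y)^{p-1}},$$
where $I(b)=\int\psi(u)(u-b)e^{-(u-b)^2/2}du>0$. So $\Psi$ is strictly monotone in each variable on any band $|m-F(y)|\le C\sigma$. For $p=0$, the same holds for the stationarity function $W'(F(y))+\sin(m-F(y))/t$.

Thus $g$ is unique, hence continuous, and it is injective. A continuous injection of the circle that is close to $h$ is an orientation-preserving homeomorphism.

On the interval with $p\ge1$, the risk is strictly convex and has an interior minimizer. The $m$-derivative of the left side of (2) is $\operatorname{Cov}(\psi(\theta-y),F(\theta)\mid m)/t>0$.

For $p=0$, the point $x=F(g(m))$ maximizes $W(x)+mx/t-A(x)$, where
$$A(x)=\log\int_0^1e^{(sx-s^2/2)/t}\,ds,\qquad A''(x)=\frac{\operatorname{Var}(m\mid x)}{t^2}\ge\frac ct.\tag{3}$$
This objective is strictly concave for small $t$, and the claims follow. $\square$

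It is easier to expand the inverse of the decoder than the decoder itself. Let $S=\Gamma'$, and let $\varepsilon=0$ on the interval and $\varepsilon=1$ on the circle. Given an interior point $\xi$, let $m$ solve $F(g(m))=\xi$. Define functions of $\xi$ by
$$\mu=\frac{S(\xi-m)}t,\qquad \nu=\mu-W',\qquad \frac tT=\sqrt{1-\varepsilon t^2\mu^2}-tW''.\tag{4}$$
Lemma 4 gives $t/T=1+O(t)$. Also define
$$U=\frac{\big((h')^{-1/2}\big)''}{(h')^{-1/2}},\qquad J=W'''+\varepsilon W' .$$
The function $-2U$ is the classical Schwarzian derivative of $h$.

Give $\varepsilon$ and $U$ *weight* 2, give $J$ weight 3, and let each differentiation add 1. Expansions in $\xi$ below are uniform on the circle and on compact subsets of $(0,1)$.

**Lemma 5.** *If $W\in C^{2j+1}$ and $F\in C^{2j+2}$, then*
$$\nu=\sum_{i=1}^jE_iT^i+o(t^j).\tag{5}$$
*Each $E_i$ is a polynomial in $\varepsilon$, $U$, $J$ and their derivatives. It is homogeneous of weight $2i+1$, and its coefficients depend only on $p$.*

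*Moreover, $\nu=O(e^{-c/t})$ if $p=0$, or if $J\equiv0$ and either $p=1$ or $U$ is constant.*

*Proof.* On the interval, the normalizing constant of the likelihood is constant in the interior, up to a relative error that is exponentially small together with its derivative. So for $p=0$, stationarity gives $\nu=O(e^{-c/t})$ on the interval and $\nu=0$ on the circle.

Let $p\ge1$, and set
$$G(z)=\frac{h(\xi+z)-h(\xi)}{\sqrt{h'(\xi)h'(\xi+z)}},\qquad V(z)=\int_0^z\Gamma(z-w)J(\xi+w)\,dw+(n-2)\log\frac{G(z)}z .$$
Differentiation shows that $G''(z)=U(\xi+z)G(z)$, with $G(0)=0$ and $G'(0)=1$. Hence $V(z)=\sum_{l=2}^{2j+1}v_lz^l+o(z^{2j+1})$, where $v_l$ is a polynomial of weight $l$.

The integral in $V$ equals $W(\xi+z)-W(\xi)-W'(\xi)S(z)-W''(\xi)\Gamma(z)$. Indeed, both solve $y'''+\varepsilon y'=J(\xi+z)$ with zero initial data. With $\eta=m-\xi$ we also have
$$\Gamma(z-\eta)=\Gamma(\eta)-S(\eta)S(z)+S'(\eta)\Gamma(z).$$
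Substituting $\theta=h(\xi+z)$ in (2) therefore gives, for a small fixed $z_0$,
$$\int_{-z_0}^{z_0}\psi(z)\,e^{V(z)-\nu S(z)-\Gamma(z)/T}\,dz=O(e^{-c/t}).\tag{6}$$
Splitting $V$ into odd and even parts $V_o,V_e$, we obtain
$$Q(\nu):=\int_0^{z_0}z^{p-1}\sinh(V_o-\nu S)\,e^{V_e-\Gamma/T}\,dz=O(e^{-c/t}).\tag{7}$$

Hold $T$ fixed. Then $Q'\le-c\sigma^{p+1}$ on all of $\mathbb R$. Insert the trial value $\nu^*=\sum_{i\le j}E_iT^i$, put $z=\sqrt T\,u$, and expand. By parity,
$$Q(\nu^*)=T^{(p+1)/2}\Big(\sum_{i=1}^jb_iT^i+o(T^j)\Big).$$
Here $b_i$ is $-E_i\int_0^\infty u^pe^{-u^2/2}du$ plus a polynomial of weight $2i+1$ in $\varepsilon$, the $v_l$, and $E_1,\dots,E_{i-1}$. Choose the $E_i$ successively to make all $b_i$ vanish. The bound on $Q'$ then gives $\nu-\nu^*=o(t^j)$.

If $U$ is constant, then $G$ is odd. If $p=1$, then $n-2=0$. In either case $J\equiv0$ makes $V$ even, so $Q(0)=0$ and $\nu=O(e^{-c/t})$. $\square$

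Quantities belonging to a partner carry a tilde. By (4), $t/T-t/\tilde T=O(t^2|\nu-\tilde\nu|)$. Consequently, if $E_i\equiv\tilde E_i$ for all $i<j$, then
$$\mu-\tilde\mu=\nu-\tilde\nu=t^j\Delta+o(t^j),\qquad\Delta=E_j-\tilde E_j.\tag{8}$$

### 3.2 Confoundedness at All Orders

Here we show that three coefficients decide whether two partners ever separate at a polynomial order. Call a pair of partners *degenerate* if $J\equiv0$ and either $U$ is constant or $\{p,\tilde p\}=\{0,1\}$.

**Theorem 6.** *On either stimulus space, a degenerate pair satisfies $\mu-\tilde\mu=O(e^{-c/t})$. Every other pair satisfies (8) for some $j\in\{1,2,3\}$ and a continuous $\Delta\not\equiv0$. If $j=3$, then $F$ and $W$ are $C^\infty$.*

*Proof.* The first claim follows from Lemma 5. For a nondegenerate pair, put
$$N=n+\tilde n,\qquad P=n\tilde n,\qquad B=N^2-4,\qquad \delta X=\frac{X-\tilde X}{n-\tilde n}.$$
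Since $r\ge5$, Lemma 5 applies with $j=2$. Lemma 10 below gives
$$12\,\delta E_1=2J+(N-2)U'.\tag{9}$$
If this is not identically zero, take $j=1$. Otherwise nondegeneracy forces $N>2$ and $U'\not\equiv0$. Lemma 10 then gives, for a constant $c_1$,
$$720\,\delta E_2=(B-4P)U'''-4(B+4P)UU'+c_1\varepsilon U'.\tag{10}$$
If this is not identically zero, take $j=2$.

Suppose that (10) also vanishes. If $B=4P$, then $U$ takes a single value on the nonempty open set $\{U'\ne0\}$, because $B+4P>0$. This is impossible. Hence $B\neq4P$, and $U$ solves the stationary Korteweg–de Vries equation
$$U'''=(kU+k_1)U',\qquad k=\frac{4(B+4P)}{B-4P},\tag{11}$$
where $k_1$ is a constant multiple of $\varepsilon$. Thus $U$ is smooth. So are $h$, by the definition of $U$, and $W$, by (9).

Lemma 5 now applies with $j=3$. By Lemmas 10 and 11,
$$\delta E_3=(\alpha U^2+\beta_1U+\beta_0)U'\tag{12}$$
with constants $\beta_0,\beta_1$ and $\alpha\ne0$. Since $U$ takes infinitely many values on $\{U'\ne0\}$, this is not identically zero. $\square$

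**Note on Degenerate Encodings.** Let $D=1/F'$, which is proportional to the discrimination threshold. Direct differentiation gives $U'\circ F=-\frac12D^2D'''$. So $U$ is constant exactly when *the threshold is a polynomial of degree at most two in the stimulus*. On the circle, this forces $F=\mathrm{id}$.

On an interval, the condition $J\equiv0$ reads $q\propto(F')^{n/2}e^{aF^2+bF}$. Constant and linear thresholds give the Gaussian and log-normal examples of [3, Section S1]. Quadratic thresholds give further ones, including the saturating encoding $\theta/(\theta+c)$ and the log-odds encoding used in [7], suitably restricted and rescaled. Apart from the median–mode pairs, there are no others.

**Note on $\Omega$.** The set $\Omega$ of [3] compares biases and variances up to $O(\sigma^6)$, so it contains every smooth model for which (9) vanishes. That linear equation for $W$ is solvable for every smooth encoding on the interval, and for every smooth half-periodic encoding on the circle.

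Note also that a median observer with $F'\propto q$ has constant $W$. It always forms a degenerate pair with its mode partner, so this case must be excluded from [3, Theorem S26].

### 3.3 Exact Recovery of Encoding, Decoder and Noise

A *cascade* $(F,\sigma,g,\tau,\gamma)$ generates responses as in Section 1.1, but its decoder need not be Bayesian. Call it *regular* if:

- on the circle, $g$ is an orientation-preserving homeomorphism other than a rotation;
- on the interval, $g:[0,1]\to[0,1]$ is continuous, nondecreasing, and strictly increasing on some subinterval.

The next result holds at every noise level. It strengthens Theorem 1 of [3], which excludes motor noise and leaves an exponentially small error.

**Theorem 7.** *Two regular cascades with the same response distribution at every stimulus are equal.*

*Proof.* **Interval.** The right tail of the response $Y$ gives $\tau$, since $\log\mathbb P(Y>y)\sim-y^2/2\tau^2$ if $\tau>0$, and $Y$ is bounded otherwise. If $\tau>0$, the response density jumps by $\gamma$ at $0$. Removing the guesses and deconvolving gives the law $\mathbb P_\theta$ of $g(m)$.

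The non-atoms of $\mathbb P_0$ have positive mass. Almost every such $y$ has a single preimage $m(y)$, and with $A$ as in (3),
$$\log\frac{d\mathbb P_\theta}{d\mathbb P_0}(y)=\frac{F(\theta)m(y)}t-A(F(\theta))+A(0).$$
For almost every such $y$, the right side agrees between the two cascades at all rational $\theta$, hence at all $\theta$. Subtracting its values at two points $y$ determines $F$ up to a factor, which $F(1)=1$ fixes.

Then $A''$ is determined as well. For a standard normal $Z$,
$$A''(1/2)=\sigma^{-2}\operatorname{Var}\big(Z\,\big|\,|Z|\le1/(2\sigma)\big).$$
This is strictly decreasing in $\sigma$, so it determines $\sigma$. Matching the quantiles of $m$ and $g(m)$ determines $g$.

**Circle: encoding.** Let $K_\kappa$ be the von Mises density, and put $\kappa=1/t$. Its Fourier coefficients are the Bessel ratios $b_l(\kappa)=I_{|l|}(\kappa)/I_0(\kappa)>0$. Motor noise and guessing together multiply the $l$-th Fourier coefficient, for $l\ne0$, by $(1-\gamma)b_l(\tau^{-2})$, where $b_l(\infty)=1$.

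In this proof, tildes mark the second cascade. Assume $\tau\ge\tilde\tau$. The ratios of the two multipliers are the Fourier coefficients of a signed measure $\Xi$ of mass one. If $\tau>\tilde\tau$, they decay geometrically by the power series of $I_l$, so $\Xi$ has a continuous density. If $\tau=\tilde\tau$, then $\Xi=c\,\delta_0+(1-c)\,\mathrm{unif}$, with $c=(1-\gamma)/(1-\tilde\gamma)$.

Let $\Sigma_m$ be the image under $\tilde g^{-1}$ of the rotation of $\Xi$ by $g(m)$. Put $s_l(m)=\int e^{ily}\,\Sigma_m(dy)$ and $H=\tilde F\circ F^{-1}$. Equality of the response distributions gives
$$b_l(\tilde\kappa)\,e^{ilH(x)}=\int s_l(m)K_\kappa(m-x)\,dm,\qquad l\in\mathbb Z.\tag{13}$$
The right side is entire in $x$ and bounded by $Ce^{\kappa\cosh\operatorname{Im}x}$. The product of the extensions for $l=1$ and $l=-1$ is a nonzero constant. So $e^{iH}$ extends to an entire function without zeros. Hence $H$ extends to an entire function, and (13) holds on $\mathbb C$.

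Using $\pm l$ in (13), we get
$$|\operatorname{Im}H(x)|\le C_l+\frac\kappa l\cosh\operatorname{Im}x\qquad\text{for every }l\ge1 .$$
Thus $\operatorname{Im}H(x)=o(e^{|\operatorname{Im}x|})$. Write the periodic function $H(x)-x$ as $\sum d_le^{ilx}$. It is real on the real axis, so at height $v$ its imaginary part has Fourier coefficients $id_l\sinh(lv)$. The growth bound forces $d_l=0$ for $l\ne0$. As $H(0)=0$, we conclude that $\tilde F=F$.

**Circle: remaining parameters.** Now (13) gives $s_l(m)=e^{ilm}b_l(\tilde\kappa)/b_l(\kappa)$. So $\Sigma_m$ is the rotation of $\Sigma_0$ by $m$.

Suppose $\tau>\tilde\tau$, and let $\Xi_{\max}>0$ be the maximum of the density of $\Xi$. Since $g$ is onto, short arcs $I$ satisfy, uniformly as $|I|\to0$,
$$\max_m\Sigma_m(I)=(\Xi_{\max}+o(1))\,|\tilde g(I)| .$$
The left side is unchanged when $I$ is rotated. Summing over fine partitions shows that $|\tilde g(I)|$ is rotation invariant for every arc. Then $\tilde g$ is a rotation, contrary to regularity.

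So $\tau=\tilde\tau$. The non-atomic part of $\Sigma_m$ is $1-c$ times the image of the uniform measure under $\tilde g^{-1}$. It does not depend on $m$, and is therefore rotation invariant. Since $\tilde g$ is not a rotation, $c=1$ and $\gamma=\tilde\gamma$.

Thus $\Sigma_m$ is the point mass at $\tilde g^{-1}(g(m))$. The formula for $s_1$ gives $\tilde g=g$ and $b_1(\tilde\kappa)=b_1(\kappa)$. Finally, $b_1$ is strictly increasing, because its derivative is the variance of $\cos m$ under $K_\kappa$. So $\tilde\sigma=\sigma$. $\square$

### 3.4 Proof of Theorem 1

Part (b) is Proposition 2. We prove (a) and (c) using Lemmas 8 and 9, which follow the proof. Say that a prior and an exponent *explain* a decoder $g$ at $(F,\sigma)$ if $g(m)$ is an optimal estimate for them at every $m$. We construct $\Phi$ step by step. If a step is impossible, it returns an arbitrary model.

**Encoding and decoders.** By Lemma 4, the true cascade is regular for small $\sigma$, unless $g$ is a rotation of the circle. Suppose this happens along a sequence $\sigma\to0$. Then $h=\mathrm{id}$ and $\mu$ is constant in $\xi$. Since $\mu\to W'$, the periodic function $W$ is constant, and $M\in\Omega^*$.

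So, under the hypotheses of (a) or (c), Theorem 7 recovers $F$ and each $\sigma_i$ and $g_i$ exactly.

**Exponent on the circle.** Let $\hat p$ be the smallest exponent that, with some prior, explains both decoders. Then $\hat p\le p$, and we must exclude the finitely many $\tilde p<p$. If the pair at $\tilde p$ is nondegenerate, Lemma 8 does this.

If the pair is degenerate and $M\notin\Omega^*$, then $p=1$, $\tilde p=0$, $J\equiv0$, and $F$ is not half-periodic. Choose $\xi$ with $\ell:=F(h(\xi)+\pi)-\xi\in(0,\pi)$. The posterior of $z=F(\theta)-\xi$ is exactly proportional to $e^{-\nu\sin z-\Gamma(z)/T}$. By (2), the arcs $(0,\ell)$ and $(\ell,2\pi)$ have equal mass, which means
$$-\int_0^\pi\sinh(\nu\sin z)\,e^{-\Gamma(z)/T}dz=\int_\ell^\pi e^{-\nu\sin z-\Gamma(z)/T}dz .$$
Hence $\nu<0$. Since $\nu=O(t)$, the left side is of order $|\nu|t$, and so $t\log|\nu|\to-\Gamma(\ell)<0$.

As $t_2/t_1\ge c_0^2$, the value $\mu(\xi)$ differs between the two levels. But a mode decoder with prior $q^*$ has $\mu=(\log q^*\circ h)'$ at every level. This excludes $\tilde p=0$.

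**Exponent on the interval.** At $m=0$, the posterior of $u=F(\theta)/\sigma$ converges, with Gaussian domination, to the strictly decreasing density
$$f(u)\propto e^{-u^2/2}\Big/\int_{-\infty}^ue^{-s^2/2}\,ds,\qquad u\ge0 .$$
By Lemma 4, $F(g(0))/\sigma$ is bounded. For $p\ge1$, passing to the limit in (2) shows that it tends to the unique root $u_p>0$ of $\int\psi(u-u_p)f(u)\,du=0$. For $p=0$, it tends to the mode $u_0=0$.

The sequence $u_p$ is strictly increasing. This is an instance of Kovchegov's true skewness [5], and we repeat the single-crossing argument. For $p\ge1$, the function $e(s)=f(u_p+s)-f(u_p-s)$ is negative on $(0,u_p)$ and positive beyond. Also $\int_0^\infty s^{p-1}e(s)\,ds=0$. Hence, for $p'>p$,
$$\int_0^\infty s^{p'-1}e(s)\,ds=\int_0^\infty\big(s^{p'-p}-u_p^{\,p'-p}\big)s^{p-1}e(s)\,ds>0,$$
which gives $u_{p'}>u_p$.

Let $\hat p$ be the index of the $u_{p'}$ nearest to $F(g(0))/\sigma_1$. It equals $p$ for small $\sigma_1$.

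**Prior.** Among the priors that explain $g_1$ with exponent $\hat p$, choose $\hat q$ with $\|\log\hat q\|_{C^r}$ within $1$ of the infimum. The true prior is a candidate, so this norm is at most $\|\log q\|_{C^r}+1$. Lemma 9 gives (1). $\square$

It remains to prove the two lemmas. In the first, the competing prior may depend on the noise levels, and no bound on its derivatives is assumed.

**Lemma 8.** *On the circle, suppose that $M$ and its partner at $\tilde p$ are nondegenerate. If $c_0\sigma_1\le\sigma_2$ and $\sigma_2$ is small, no prior $q^*$ explains both decoders of $M$ with exponent $\tilde p$.*

*Proof.* Take $j$ and $\Delta$ from Theorem 6. In each case $W\in C^{2j+1}$ and $F\in C^{2j+2}$.

If $\tilde p=0$, then $\mu=W'+t^j\Delta+o(t^j)$ differs between the two levels. As noted above, this is impossible for a mode decoder.

Let $\tilde p\ge1$, and let $\psi$ now refer to $\tilde p$. Rescale $(q^*/\tilde q)\circ h$ to have mean one, and write it as $1+f$. Then $\int f=0$, and positivity gives $\|f\|_{L^1}\le4\pi$.

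We claim that, if $q^*$ explains the decoder at level $\sigma$, then for each smooth $\varphi$,
$$-\int f\varphi'=t^j\int\Delta\varphi+o(t^j),\tag{14}$$
with an error bound independent of $q^*$. The left side is the same at both levels. Choosing $\varphi$ with $\int\Delta\varphi\ne0$ therefore gives a contradiction.

To prove (14), take $\nu$ and $T$ from the true decoder and $\tilde V$ from the partner, and set
$$\mathcal K(\xi,u)=\psi(u)\exp\big(\tilde V(\sigma u)-\nu S(\sigma u)-\Gamma(\sigma u)/T\big)\,\mathbf 1_{|\sigma u|\le z_0}.$$
The derivation of (6), applied to $q^*$, gives
$$\int\mathcal K(\xi,u)\big(1+f(\xi+\sigma u)\big)\,du=O(e^{-c/t}).$$
The discarded tail is controlled by $\|1+f\|_{L^1}=2\pi$.

If $(\nu,T)$ is replaced by $(\tilde\nu,\tilde T)$, then $\int\mathcal K\,du$ is exponentially small, by (6) for the partner. We have $\nu-\tilde\nu=t^j\Delta+o(t^j)$ and $t/T-t/\tilde T=O(t^{j+2})$. With $b=\int|u|^{\tilde p}e^{-u^2/2}du$, it follows that
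$$\int\mathcal K(\xi,u)f(\xi+\sigma u)\,du=b\,\sigma^{2j+1}\Delta(\xi)+o(\sigma^{2j+1}).\tag{15}$$

Next we expand the kernel. Give $W'$ weight 1. Iterating (4) and (5) expands $\nu$ and $t/T$ in powers of $t$. The coefficient of $t^i$ has weight $2i+1$ in the former and $2i$ in the latter. A polynomial of weight $l\le2j+1$ is a $C^{2j+1-l}$ function of $\xi$. Thus
$$\mathcal K(\xi,u)=\psi(u)e^{-u^2/2}\Big(1+\sum_{l=2}^{2j+1}\sigma^la_l(\xi,u)\Big)+o(\sigma^{2j+1})\,e^{-u^2/8},$$
where $a_l$ is a polynomial in $u$ with coefficients in $C^{2j+1-l}$. The remainder bound follows from Taylor's theorem for $|u|\le\log(1/\sigma)$, and from $|\mathcal K|\le Ce^{-u^2/4}$ elsewhere.

Let $1\le L\le2j+1$ and $\varphi\in C^L$. Multiply (15) by $\varphi(\xi)$, integrate, and substitute $x=\xi+\sigma u$. Then expand $\varphi$ and the $a_l$ about $x$. The term of order zero vanishes because $\psi$ is odd, and we obtain
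$$-b\sigma\int f\varphi'+\sum_{l=2}^L\sigma^l\int f\varphi_l=b\,\sigma^{2j+1}\int\Delta\varphi+o(\sigma^L).\tag{16}$$
The functions $\varphi_l\in C^{L-l}$ depend on neither $\sigma$ nor $f$. The error depends on $f$ only through $\|f\|_{L^1}$.

We show by induction on $L=1,\dots,2j$ that $\int f\chi=o(\sigma^{L-1})$ for every $\chi\in C^{L-1}$. Since $\int f=0$, we may subtract the mean of $\chi$ and write $\chi=\varphi'$ with $\varphi\in C^L$. The induction hypothesis gives $\int f\varphi_l=o(\sigma^{L-l})$ for $l\geq2$. Then (16) completes the step.

Finally take $L=2j+1$ in (16). The sum is $o(\sigma^{2j+1})$, which proves (14). $\square$

**Lemma 9.** *Fix $F$ and $p$. Suppose that $q$ and $q^*$ explain the same decoder at a small level $\sigma$, and that their logarithms lie in a fixed bounded subset of $C^r$. Then $\|q^*-q\|_{C^1}=O(\sigma^{r-1})$.*

*Proof.* Let $\rho=q^*/q$ and $y=g(m)$. For $p\ge1$, both $\psi(\theta-y)$ and $\psi(\theta-y)\rho(\theta)$ have mean zero under the posterior for $q$. Expanding $\rho$ about $y$ gives
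$$|\rho'(y)|\;\mathbb E\big[|\theta-y|^p\mid m\big]\le\tfrac12\|\rho''\|_\infty\,\mathbb E\big[|\theta-y|^{p+1}\mid m\big].$$
By Lemma 4, $|\rho'(y)|\le C\sigma\|\rho''\|_\infty$. For $p=0$, stationarity gives $\rho'(y)=0$ whenever $y$ is interior. Every point lies within $O(\sigma)$ of an interior value of $g$, so
$$\|\rho'\|_\infty\le C\sigma\|\rho''\|_\infty .$$

The Landau–Kolmogorov inequality states that, for $0<\lambda\le1$,
$$\|\rho''\|_\infty\le C_r\big(\lambda^{-1}\|\rho'\|_\infty+\lambda^{r-2}\|\rho^{(r)}\|_\infty\big).$$
Taking $\lambda=2CC_r\sigma$ gives $\|\rho'\|_\infty=O(\sigma^{r-1})$. Both priors integrate to one, so $\rho$ takes the value $1$ somewhere. The claim follows. $\square$

### 3.5 Auxiliary Calculations

We use the notation from the proof of Theorem 6.

**Lemma 10.** *Formula (9) holds. If $\delta E_1\equiv0$, then (10) holds. If also $B\ne4P$ and (11) holds, then (12) holds with*
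$$\alpha=-\frac{R}{15120\,(B-4P)},\qquad R=9(N+4)B^2-8(28N-65)BP+16(23N+14)P^2 .$$

*Proof.* **Reduction to $\varepsilon=0$.** By weight, $E_1$ is a linear combination of $J$ and $U'$. After substituting $J=-(N-2)U'/2$, the only monomial of weight 5 containing $\varepsilon$ is $\varepsilon U'$.

Under (11), we have $U''=kU^2/2+k_1U+k_2$ for a constant $k_2$. Every monomial of weight 7 then becomes $U'$ times a polynomial in $U$ of degree at most two. Terms containing $\varepsilon$, $k_1$ or $k_2$ have degree at most one. This proves the form of (12), and we may compute all the stated coefficients with $\varepsilon=k_1=k_2=0$.

**Taylor coefficients.** The function $\Lambda=\log(G/z)=\sum\lambda_lz^l$ solves $\Lambda''+(\Lambda')^2+2\Lambda'/z=U(\xi+z)$. Comparing powers of $z$ gives
$$\lambda_2=\frac U6,\quad\lambda_3=\frac{U'}{12},\quad\lambda_4=\frac{U''}{40}-\frac{U^2}{180},\quad\lambda_5=\frac{U'''-UU'}{180},$$
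$$\lambda_7=\frac{U^{(5)}}{6720}-\frac{UU'''}{3024}-\frac{U'U''}{1120}+\frac{U^2U'}{1890}.$$
Moreover, $v_2=(n-2)\lambda_2$, and $v_l=J^{(l-3)}/l!+(n-2)\lambda_l$ for $l\ge3$.

In (7), the cubic term of $\sinh$ first affects $\nu$ at order $T^4$. Through order $T^3$, therefore,
$$\nu=v_3\langle z^2\rangle+v_5\langle z^4\rangle+v_7\langle z^6\rangle,$$
where the average has weight $z^{n-1}e^{V_e-z^2/2T}$. To that order,
$$\begin{aligned}
\langle z^2\rangle&=nT+2nv_2T^2+4n\big(v_2^2+(n+2)v_4\big)T^3,\\
\langle z^4\rangle&=n(n+2)(T^2+4v_2T^3),\qquad \langle z^6\rangle=n(n+2)(n+4)T^3 .
\end{aligned}$$
Hence
$$\begin{aligned}
E_1&=nv_3,\qquad E_2=2v_2E_1+n(n+2)v_5,\\
E_3&=4v_2E_2+4\big((n+2)v_4-v_2^2\big)E_1+n(n+2)(n+4)v_7 .
\end{aligned}$$
These expressions vanish at $n=0$, so they also cover the mode.

**First two orders.** We have $E_1=nJ/6+n(n-2)U'/12$, which gives (9). When (9) vanishes, $E_1=\tilde E_1=-PU'/12$, and
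$$\delta E_2=-\frac{P\,UU'}{36}-\frac{B\,U'''}{240}+\frac{(B-P)(U'''-UU')}{180}.$$
This is (10).

**Third order.** Substitute $U''=kU^2/2$, $U'''=kUU'$ and $U^{(5)}=\frac52k^2U^2U'$ to get
$$\begin{aligned}
v_4&=\Big(-\frac{(N-2)k}{96}+\frac{(n-2)(9k-4)}{720}\Big)U^2,\\
v_5&=\Big(-\frac{(N-2)k}{240}+\frac{(n-2)(k-1)}{180}\Big)UU',\\
v_7&=\Big(-\frac{(N-2)k^2}{4032}+\frac{(n-2)(45k^2-94k+64)}{120960}\Big)U^2U' .
\end{aligned}$$
The common value of $E_2$ and $\tilde E_2$ is
$$\frac{n\tilde E_2-\tilde nE_2}{n-\tilde n}=\frac{P\big(4N+40-(N+6)k\big)}{720}\,UU' .$$
We also have
$$\begin{aligned}
\delta\big[(n+2)v_4-v_2^2\big]&=\big((3N+30)k-48N+160\big)U^2/1440,\\
\delta\big[n(n+2)(n+4)\big]&=(N+2)(N+4)-P,\\
\delta\big[(n-2)n(n+2)(n+4)\big]&=(N+4)B-2(N+2)P .
\end{aligned}$$
Inserting these into $\delta E_3$ yields
$$\begin{aligned}
120960\,\alpha={}&28P\big[64N-(7N+54)k\big]-30k^2\big[(N+4)B-(N-2)P\big]\\
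&+(45k^2-94k+64)\big[(N+4)B-2(N+2)P\big].
\end{aligned}$$
With $k=4(B+4P)/(B-4P)$, the right side equals $-8R/(B-4P)$. $\square$

**Lemma 11.** *If $n\ne\tilde n$ belong to $\{0,2,3,4,\dots\}$ and $N>2$, then $R\ne0$.*

*Proof.* If $P=0$, then $R>0$. If $N$ is odd, then $R$ is odd. So let $N=2a$ and $P>0$, which implies $a\ge3$ and $w:=P/(a^2-1)\in(0,1]$. The equation $R=0$ becomes
$$(23a+7)w^2-(56a-65)w+9(a+2)=0.\tag{17}$$
The reduced denominator of $w$ divides $a^2-1$. By the rational root theorem, it also divides $23a+7$. It therefore divides
$$(23a+7)(23a-7)-529(a^2-1)=480 .$$

*Case $w<1/5$.* Rewrite (17) as
$$a(-23w^2+56w-9)=7w^2+65w+18 .$$
The left side is positive only if $480w\ge84$. For $480w=84,\dots,95$, the corresponding values of $a$, to two decimals, are
$$309.43,\ 152.13,\ 101.25,\ 76.09,\ 61.08,\ 51.12,\ 44.02,\ 38.70,\ 34.57,\ 31.28,\ 28.58,\ 26.34 .$$
None is an integer.

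*Case $w\ge1/5$.* The concave function $25(-23w^2+56w-9)-(7w^2+65w+18)$ is positive at $1/5$ and at $1$. Hence $a\le24$.

The discriminant $2308a^2-9188a+3721$ of (17) must be a square. It is a quadratic nonresidue when $a\equiv2,4\pmod5$ or $a\equiv1,4,6\pmod7$. The remaining values are:

| $a$ | 3 | 5 | 10 | 16 | 21 | 23 |
|---|---|---|---|---|---|---|
| Discriminant | $-3071$ | $15481$ | $142641$ | $447561$ | $828601$ | $1013329$ |

Only $447561=669^2$ is a square. Its roots are $w=2$, which exceeds one, and $w=27/125$, whose denominator does not divide $480$. $\square$

The third order is needed. On a subinterval of $(0,\infty)$, take $h(x)=x^3$, $W(x)=36\log x$, $p=1$ and $\tilde p=35$. Then $U=2/x^2$ and $k=6$. Both (9) and (10) vanish, while $\alpha=-58/35$.

## References

[1] Luigi Acerbi, Wei Ji Ma, and Sethu Vijayakumar. A framework for testing identifiability of Bayesian models of perception. *Advances in Neural Information Processing Systems*, 27, 2014.

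[2] Leighton P. Barnes, Alex Dytso, Jingbo Liu, and H. Vincent Poor. $L^1$ estimation: On the optimality of linear estimators. arXiv:2309.09129.

[3] Michael Hahn, Entang Wang, and Xue-Xin Wei. Identifiability of Bayesian models of cognition. Supporting Information, June 25, 2025.

[4] Michael Hahn and Xue-Xin Wei. A unifying theory explains seemingly contradictory biases in perceptual estimation. *Nature Neuroscience*, 27(4):793–804, 2024.

[5] Yevgeniy Kovchegov. A new life of Pearson's skewness. arXiv:2009.10305.

[6] Michiko Okudo and Keisuke Yano. Matching prior pairs connecting maximum a posteriori estimation and posterior expectation. arXiv:2312.09586.

[7] Hang Zhang, Xiangjuan Ren, and Laurence T. Maloney. The bounded rationality of probability distortion. *Proceedings of the National Academy of Sciences*, 117:22024–22034, 2020.
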